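# ON HELLY-TYPE CERTIFICATES AND THE GAP BETWEEN $n$ AND $n\log n$ FOR GEOMETRIC PROBLEMS ON FINITE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decision problems whose input is a finite set of points in $\mathbb R^d$, with $d$ fixed, and whose answer is determined by the signs of finitely many fixed polynomials on tuples of input points. The set is given as a list, possibly with repetitions. Every property of point sets that can be stated in the first-order language of the reals is of this kind. We prove a gap theorem: either such a problem is solvable in deterministic $O(n)$ time on the real RAM, or deterministic algebraic computation trees for it need depth $\Omega(n\log n)$ for infinitely many $n$. The first case occurs exactly when every answer is certified by boundedly many input points together with one region of bounded complexity. It follows that such a problem, if hereditary, is solvable in linear time if and only if it is the intersection problem of a semialgebraic Helly system. We also obtain a gap theorem for optimization problems, and we determine which discrete LP-type problems with a real-valued geometric objective take linear time.

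**Key words.** Helly-type theorems, LP-type model, algebraic computation trees, linear time algorithms, Euler calculus

**AMS subject classifications.** 68Q17, 68Q25, 68U05, 52A35, 14P10

## 1. Introduction.

### 1.1. Helly-type theorems and linear time.

Helly's theorem states that finitely many convex sets in $\mathbb R^d$ have a common point as soon as any $d+1$ of them do. Statements of this form lie behind many linear time algorithms. Amenta [2] showed that a parameterized Helly system with unique minima is a fixed-dimensional LP-type problem, so the algorithms of [9, 22] apply to it. Halman [15] replaced uniqueness by lexicographic Helly theorems and introduced the discrete LP-type (DLP-type) model. He solved fixed-dimensional DLP-type problems in randomized linear time under an additional *violation condition*.

Halman also showed that closely related problems, such as discrete point set width, need $\Omega(n\log n)$ time. This contrast is common. Piercing axis-parallel rectangles by three points takes linear time, while piercing them by four needs $\Omega(n\log n)$ [25]. A Helly-type theorem alone does not decide between the two behaviors. Whether a planar set has diameter at most 1 can be checked on pairs, yet it needs $\Omega(n\log n)$ time [23].

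We ask what exactly separates the two kinds of problems, and whether anything lies between them.

### 1.2. Geometric problems and their certificates.

Objects of constant description size, possibly of several types, can be encoded as points of $\mathbb R^d$. A *set function* $g$ is a real function on the finite subsets of $\mathbb R^d$. We write $g_n(y_1,\dots,y_n)=g(\{y_1,\dots,y_n\})$.

DEFINITION 1.1. *A* geometric problem *is a set function $g$ with values in $\{0,1\}$ for which there are finitely many polynomials $P_j$, in $r$ point variables and of degree at most $a$, such that for every $n$ the value $g_n(y)$ is determined by the signs of all the numbers $P_j(y_{i_1},\dots,y_{i_r})$.*

We may assume $r,a\ge2$. The dependence on the signs is arbitrary, so any problem on sets that can be solved with a fixed collection of algebraic predicates is geometric. So is any property expressed by a first-order sentence over the reals with a predicate for membership in the input. This follows from the collapse of real quantifiers to quantifiers over the input coordinates [5].

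Let $T(n)$ be the least depth of a deterministic algebraic computation tree [4] for $g_n$. The trees may be nonuniform and may use arbitrary real constants. Since entries can be repeated, $T$ is nondecreasing. Our algorithms use a real RAM with arithmetic, comparisons, and finitely many real constants.

A set has *complexity at most $k$* if it is a Boolean combination of sign conditions on at most $k$ polynomials of degree at most $k$. Let $[B,R]$ be the family of finite sets $X$ with $B\subseteq X\subseteq R$.

DEFINITION 1.2. *A pair $(B,R)$ with $B\subseteq R\subseteq\mathbb R^d$ has* size $k$ *if $|B|\le k$ and $R$ has complexity at most $k$. It is* valid *for a set function $g$ if $g$ is constant on $[B,R]$. A valid pair with $A\in[B,R]$ is a* certificate *for $A$. We say that $g$ has* bounded certificates *if, for some $k$, every finite set has a certificate of size $k$.*

Consider, for example, feasibility in linear programming. A feasible instance is certified by $B=\emptyset$ and the set $R$ of all half-spaces containing one feasible point. An infeasible instance is certified by the subfamily $B$ from Helly's theorem and the set $R$ of all half-spaces.

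THEOREM 1.3 (gap theorem). *For every geometric problem $g$ the following are equivalent:*

1. $T(n)=o(n\log n)$.
2. *$g$ has bounded certificates.*
3. *$g$ is solvable in deterministic $O(n)$ time.*

### 1.3. Applications.

Theorem 1.3 shows that no geometric problem has deterministic complexity $\Theta(n\log\log n)$ or $\Theta(n\log^*n)$. It also has the following consequences.

*1. Lower bounds without reductions.* Suppose that for every $t$ some input has $t$ disjoint subsets, the removal of any one of which changes the answer. The set $B$ of a certificate must meet all of them. Hence $T(n)=\Omega(n\log n)$ for infinitely many $n$.

*2. Optimization.* For a geometric objective function, either a bounded subset defining the value can be found in deterministic linear time, or even verifying the value needs $\Omega(n\log n)$ for infinitely many $n$ (Corollary 7.1).

*3. Helly systems.* A hereditary geometric problem takes linear time if and only if it can be rewritten as the intersection problem of a semialgebraic Helly system (Corollary 7.2).

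*4. The DLP-type model.* For DLP-type problems with a real-valued geometric objective, bounded bases are necessary and sufficient for deterministic linear time (Corollary 7.3).

**Our contribution.** The main work is the implication $1\Rightarrow2$, which extracts a Helly-type structure from an arbitrary fast computation tree. We know of no earlier result of this kind. The general lower bounds for these trees require one to count components, Betti numbers, or faces for the particular problem [4, 26, 12, 14]. Afshani, Barbay, and Chan [1] derive lower bounds from the permutations of one input and from simplicial partitions. We use both ideas, but their tests may involve only boundedly many input points, and ours are unrestricted.

Our count of critical points is an elementary form of a degree bound for Kashiwara's characteristic cycle [17], and it is related to Grigoriev's use of the gradient map [14]. Our algorithm combines the sampling of Clarkson [9] and Chazelle and Matoušek [7] with voting, whose connection with Helly numbers appears in [16, 6]. Section 6 uses minimal sensitive sets, as in the theory of AND-functions [18], and its last step follows Chernikov and Simon's use of the $(p,q)$-theorem [8].

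**Organization of the paper.** Section 2 collects known tools. Section 3 proves $2\Rightarrow3$, and $3\Rightarrow1$ follows by unfolding the algorithm into a tree. Section 4 proves a general lower bound, from which sections 5 and 6 derive $1\Rightarrow2$. Section 7 gives the applications and discusses the hypotheses.

## 2. Literature review.

The word "bounded," when applied to sizes and complexities, and the $O$-notation refer to constants that depend only on the problem and on constants fixed earlier. We write $X+y$ for $X\cup\{y\}$. The *atoms* of a finite family of sets are the nonempty classes of points that belong to exactly the same members.

### 2.1. Semialgebraic sets.

We use the following standard facts [3, 11].

- Quantifier elimination preserves bounded complexity.
- A set of bounded complexity is locally path-connected and has boundedly many components. Each component has bounded complexity and is connected by semialgebraic paths. If the set is compact, it has a triangulation of bounded complexity.
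- Sets of bounded complexity cut out $m^{O(1)}$ subsets of $m$ points, and $m$ such sets have $m^{O(1)}$ atoms.
- Given $m$ polynomials of bounded degree in boundedly many variables, one can compute a point in every realizable sign condition in $m^{O(1)}$ operations. The points are represented so that each further sign test costs $O(1)$.

### 2.2. Euler calculus.

Let $\chi$ be the additive Euler characteristic of semialgebraic sets [11]. On compact sets it is the usual one. A function $f$ is *constructible* if it is semialgebraic, takes finitely many values, and vanishes outside a ball. Its *support* is $\{f\ne0\}$. The integral $\int f\,d\chi=\sum_{c\neq 0}c\,\chi(f^{-1}(c))$ is linear and obeys Fubini's theorem. A half-open interval has $\chi=0$. We need two more facts.

(E1) If a semialgebraic family of compact sets $X_\varepsilon$ decreases to $X$ as $\varepsilon\downarrow0$, then $\chi(X_\varepsilon)=\chi(X)$ for small $\varepsilon$ [3].

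(E2) A closed semialgebraic set $X$ has a finite Whitney stratification into semialgebraic manifolds. If a polynomial $\varphi$ is proper and bounded below on $X$, then $\chi(X\cap\{\varphi\le s\})$ is locally constant in $s$ away from the critical values of $\varphi$ on the strata [13].

### 2.3. Partitions, transversals, and approximations.

The first result below is Matoušek's partition theorem, applied after lifting by all monomials of degree at most $e$.

THEOREM 2.1 (see [19]). *For all $d,e$ there are $C,\alpha>0$ such that the following holds. Let $A\subset\mathbb R^d$ be finite, and let $2\le s<|A|$. There are a partition of $A$ into classes $A_1,\dots,A_q$ with $s\le|A_j|<2s$ and sets $\Delta_j\supseteq A_j$ of complexity at most $C$, such that every polynomial of degree at most $e$ has constant sign on all but $Cq^{1-\alpha}$ of the $\Delta_j$.*

THEOREM 2.2 (see [21]). *For all $C,e$ there is $q$ such that for every $p\ge q$ there is $N$ with the following property. Let $\mathcal F$ be a finite family of nonempty sets, any $m$ of which have at most $Cm^e$ atoms. If among every $p$ members some $q$ have a common element, then some $N$ elements meet all members of $\mathcal F$.*

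An *$\varepsilon$-approximation* of a weighted set is a weighted subset that gives every range the same relative weight, up to an error of $\varepsilon$.

THEOREM 2.3 (see [20, 7]). *Suppose the ranges cut out $j^{O(1)}$ subsets of any $j$ elements, and these can be listed in time $j^{O(1)}$. Then an $\varepsilon$-approximation of size $\varepsilon^{-O(1)}$ of $m$ weighted elements can be computed deterministically in time $m\,\varepsilon^{-O(1)}$.*

## 3. A linear time algorithm.

THEOREM 3.1. *Let $\omega$ be a set function with certificates of size $k$, and suppose $\omega_{2k}$ is semialgebraic. Given a list of $n$ points forming a set $A$, one can find in deterministic $O(n)$ time a set $B\subseteq A$ with $|B|\le k$ and $\omega(B)=\omega(A)$.*

*Proof.* A pair $(B,R)$ of size $k$ is valid as soon as $\omega$ is constant on the members of $[B,R]$ with at most $2k$ points. Indeed, if $X\in[B,R]$ has the certificate $(B',R')$, then $\omega(X)=\omega(B\cup B')$. So validity is a fixed semialgebraic condition on $B$ and on the coefficients describing $R$. By section 2.1, a certificate for $m$ points can be found in time $m^{O(1)}$.

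Put $\eta_l=2^{-l}/(3k)$. In the following function, $H$ and $C$ are lists of points of $A$.

**Function Vote$(H,C,l)$**

1. If $H$ is empty, return the distribution concentrated on one certificate for $C$.
2. Compute an $(\eta_l^4/32)$-approximation $N$ of $H$ for the sets of complexity at most $k$. Let $V:=\emptyset$.
3. For $i=1,\dots,4/\eta_l$:
   - (a) Let $\mu_i:=\mathrm{Vote}(V,C\cup N,l+1)$.
   - (b) Add to $V$ all entries $y$ of $H\setminus V$ with $\mu_i\{(B,R):y\notin R\}>\eta_l/2$.
4. Return an $(\eta_l/4)$-approximation of the average of the $\mu_i$ for the events $y\notin R$, $y\in H$.

We claim that the output is a distribution on valid pairs $(B,R)$ with $B\subseteq A$ and $C\subseteq R$, and that each $y\in H$ lies outside $R$ with probability at most $\eta_l$. We use induction on $|H|$.

Every region used by $\mu_i$ contains $N$, so it misses at most $\eta_l^4|H|/32$ entries of $H$. By Markov's inequality, step 3(b) adds at most $\eta_l^3|H|/16$ entries. Hence the first arguments of all the recursive calls in step 3 have total length at most $\eta_l|H|<|H|$.

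Once $y$ enters $V$, all later $\mu_i$ miss it with probability at most $\eta_{l+1}=\eta_l/2$. So at most one $\mu_i$ misses $y$ with greater probability, and the average misses it with probability at most $3\eta_l/4$. The claim follows.

At depth $l$, the list $C$ and the supports of the distributions have size $2^{O(l+1)}$. In step 4 we first list the distinct events, of which there are $2^{O(l+1)}$. Thus a call costs $(|H|+1)2^{O(l+1)}$ apart from recursion. The lists $H$ at depth $l$ have total length at most $n2^{-l(l-1)/2}$. Charging each call with empty $H$ to its parent and summing over $l$ gives $O(n)$.

Finally, run Vote$(A,\emptyset,0)$, and let $(B^*,R^*)$ be a certificate for $A$. With probability at least $1-k\eta_0=2/3$, a pair $(B,R)$ from the output satisfies $B^*\subseteq R$. Then $\omega(B)=\omega(B\cup B^*)=\omega(A)$. We return a set $B$ whose value has the largest total probability. □

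## 4. A lower bound for algebraic computation trees.

Fix a geometric problem $g$.

### 4.1. Essential points.

A *flat* is the common zero set in $\mathbb R^d$ of some polynomials of degree at most $a$. A list of points of a flat is *$\eta$-spread* if every polynomial of degree at most $a$ either vanishes on the whole flat or vanishes on at most a fraction $\eta$ of the list.

DEFINITION 4.1. *Let $f$ be a real function on a product $V=V_1\times\dots\times V_n$. Its* mixed difference *at $u,v\in V$ is*
$$f\langle u,v\rangle=\sum_{J\subseteq[n]}(-1)^{|J|}f(y^J),$$
*where $y^J_i=v_i$ for $i\in J$ and $y^J_i=u_i$ otherwise. A point of $V$ is* essential *for $f$ if each of its neighborhoods in $V$ contains $u,v$ with $f\langle u,v\rangle\ne0$.*

*Observation* 4.2. If $f\langle u,v\rangle\ne0$ and $\gamma_i$ is a path in $V_i$ from $u_i$ to $v_i$, then there is an essential point $w$ with $w_i$ on $\gamma_i$ for all $i$.

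Indeed, the mixed difference is additive when a path is cut in two. Halve all parameter intervals, keep a subbox with nonzero mixed difference, and repeat.

An *$N$-combination* is a linear combination of at most $2^N$ set functions $X\mapsto g(C\cup X)$ with $|C|\le N$.

THEOREM 4.3. *For every $\delta>0$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $h$ be an $N$-combination. Let $[n]$ be divided into groups, and let $V_i$ be a flat that depends only on the group of $i$. Suppose the restriction of $h_n$ to $V=\prod V_i$ has an essential point $w$ whose coordinates in each group form an $n^{-\delta}$-spread list. Then*
$$T(n+N)+n+N\ge cn\log n.$$

In the rest of this section $m=T(n+N)+n+N$. Let $W_i$ be the list of the group of $i$. The *grid* is $\prod W_i$, counted with multiplicity. Unless another function is named, "essential" refers to $h_n$ on $V$.

LEMMA 4.4. *There is a constant $c'>0$ such that, for large $n$, the essential points are covered by finitely many real algebraic sets, each containing at most a fraction $n^{-c'n}$ of the grid.*

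LEMMA 4.5. *If finitely many real algebraic sets cover the essential points, then $2^{O(m)}$ of them cover the essential points of the grid.*

*Proof of Theorem* 4.3. Permuting the coordinates of $w$ within groups gives essential points. Since $q!\ge(q/e)^q$, at least a fraction $e^{-n}$ of the grid is essential. The lemmas give $2^{O(m)}n^{-c'n}\ge e^{-n}$. □

### 4.2. Proof of Lemma 4.4.

The function $h_n$ is determined by the signs of a finite set of polynomials of degree at most $a$, each involving at most $r$ of the $n$ points.

Let $y$ be essential, and take a sequence of pairs $u,v\to y$ with $h_n\langle u,v\rangle\ne0$. For each $i$, the function $h_n$ changes along some edge in direction $i$ of the cube $\prod_j\{u_j,v_j\}$. So one of the polynomials, say $Q_i$, has different signs at the ends of this edge. Passing to a subsequence, we fix each $Q_i$ and the position of its edge in the cube. Let $N_i\ni i$ be the set of indices of the points involved in $Q_i$.

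*Selecting disjoint conditions.* Let $\Lambda\ge2r(r+1)$ be a large constant. The *load* of $j$ is the number of $i$ with $j\in N_i$. The loads sum to at most $rn$. For each $i$, the loads of the members of $N_i$ avoid one of the $r+1$ intervals $(\Lambda^l,\Lambda^{l+1}]$, $0\le l\le r$. Fix an $l$ that works for at least $n/(r+1)$ indices $i$.

Let $H$ be the set of indices of load greater than $\Lambda^{l+1}$, so $|H|\le rn/\Lambda^{l+1}$. At least $n/(2(r+1))$ of the chosen indices $i$ lie outside $H$. For them, $Z_i=N_i\setminus H$ contains $i$ and consists of indices of load at most $\Lambda^l$. A greedy choice gives a set $I$ of these indices such that the $Z_i$, $i\in I$, are disjoint and
$$|I|\ge\frac{n}{2r(r+1)\Lambda^l},\qquad |H|\le\frac{2r^2(r+1)}{\Lambda}|I|.\tag{4.1}$$

*The algebraic set.* For $i\in I$, let $F_i$ be the space of functions on $\prod_{j\in Z_i}V_j$ given by complex polynomials of degree at most $a$. Regard $z=(u_j,v_j)_{j\in H}$ as a variable in $\mathbb C^{2d|H|}$. For each $j\in N_i\cap H$, substitute in $Q_i$ whichever of $u_j,v_j$ its edge uses. This gives $f_i(z)\in F_i$.

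Let $\Omega$ be the Euclidean closure, in the product of the projective spaces $\mathbb P(F_i)$, of the set of tuples $([f_i(z)])_{i\in I}$ with all $f_i(z)\ne0$. By Chevalley's theorem, $\Omega$ is Zariski closed. Projection along a projective factor is a closed map, so
$$Y=\{x\in V:\text{ some }\phi\in\Omega\text{ has }\phi_i(x)=0\text{ for all }i\in I\}$$
is a real algebraic set. Only finitely many sets $Y$ arise in this way.

Along our sequence, $f_i(z)$ is real and has different signs at two points that tend to $(y_j)_{j\in Z_i}$. So $f_i(z)\ne0$, and every limit of its normalizations vanishes at that point. Hence $y\in Y$.

*Counting grid points.* The *pattern* of $\phi\in\Omega$ is the set of pairs $(i,x)$ with $i\in I$, $x\in\prod_{j\in Z_i}W_j$, and $\phi_i(x)=0$. There are at most $n^{r+1}$ pairs in all. We count patterns by the method of [24].

Fix coordinates on each $F_i$. For each pattern, choose a representative $\phi$ and coordinate functions $\lambda_i$ with $\lambda_i(\phi_i)\ne0$. The choice of $(\lambda_i)$ divides the patterns into $2^{O(|I|)}$ classes. Put
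$$\Pi_\phi(\psi)=\prod_{(i,x):\,\phi_i(x)\ne0}\psi_i(x)\prod_{(i,x):\,\phi_i(x)=0}\lambda_i(\psi_i).$$
These forms have the same multidegree. For representatives $\phi,\psi$ in one class, $\Pi_\phi(\psi)\ne0$ exactly when the pattern of $\psi$ is contained in that of $\phi$. So the forms of one class are linearly independent on $\Omega$. By density, the polynomials $\Pi_\phi(f(z))$ in $z$ are linearly independent too. They have degree at most $an^{r+1}$, so a class has at most $(an^{r+1}+1)^{2d|H|}$ patterns.

A nonzero $\phi_i$ vanishes on at most a fraction $rn^{-\delta}$ of $\prod_{j\in Z_i}W_j$. To see this, start from a point where it is nonzero and replace the coordinates one at a time by random list entries. By spreadness, applied to a real or imaginary part, each replacement gives a zero with probability at most $n^{-\delta}$.

Since the $Z_i$ are disjoint, the fraction of the grid in $Y$ is at most
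$$2^{O(|I|)}(an^{r+1}+1)^{2d|H|}(rn^{-\delta})^{|I|}.$$
By (4.1), for a large enough constant $\Lambda$ and large $n$, this is at most $n^{-\delta|I|/2}\le n^{-c'n}$. □

### 4.3. Jumps of Euler integrals.

A real vector $\xi$ is *generic* over a countable field $K\subset\mathbb R$ if its coordinates are algebraically independent over $K$. Such vectors are dense. If $s$ is algebraic over $K(\xi)$, let $\nabla s$ be the vector obtained by applying the derivations $\partial/\partial\xi_i$ to $s$. Explicitly, if $\Phi$ is an irreducible polynomial over $K$ with $\Phi(\xi,s)=0$, then
$$\nabla s=-\nabla_\xi\Phi(\xi,s)/\partial_s\Phi(\xi,s).\tag{4.2}$$
Enlarging $K$ does not change $\nabla s$, as long as $\xi$ stays generic.

Fix $\kappa\in\{0,1\}$ and put $\varphi_\xi(t)=\kappa|t|^2+\xi\cdot t$. A *jump* of a constructible function $f$ is a number near which $s\mapsto\int_{\varphi_\xi\le s}f\,d\chi$ is not constant.

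LEMMA 4.6. *For every constructible $f$ there is a countable field $K_f$ with the following property. If $\xi$ is generic over $K_f$ and $s$ is a jump, then $s$ is algebraic over $K_f(\xi)$, the point $\nabla s$ lies in the closure of the support of $f$, and $\varphi_\xi(\nabla s)=s$.*

*Proof.* By triangulation, $f$ is a linear combination of indicators of compact semialgebraic subsets of the closure of its support. Stratify these sets. By (E2), $s=\varphi_\xi(p)$ for a critical point $p$ of $\varphi_\xi$ on some stratum $\Sigma$.

The pairs $(\xi,p)$ with $p\in\Sigma$ and $\xi+2\kappa p\perp T_p\Sigma$ form a semialgebraic set of the same dimension as the space of $\xi$. So, for $\xi$ off an algebraic hypersurface, this set is a finite union of graphs of smooth semialgebraic maps $p(\xi)$ with open domains. Let $K_f$ contain the coefficients describing these maps and hypersurfaces, for all strata.

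The function $s(\xi)=\varphi_\xi(p(\xi))$ is semialgebraic over $K_f$. Its gradient is $p(\xi)$, because $p(\xi)$ is critical on $\Sigma$. A polynomial relation over $K_f$ between $\xi$ and $s(\xi)$ that holds at a generic $\xi$ holds near it. Differentiating the relation gives $p=\nabla s$. □

We say that a function has *cost $O(m)$* if it is a linear combination of $2^{O(m)}$ functions $x\mapsto\chi\{w:(x,w)\in X\}$ of the following kind. Each $X$ has $O(m)$ variables in all and is described by $O(m)$ sign conditions. Each condition has bounded degree and involves boundedly many variables.

The function $h_n$ has cost $O(m)$. For each term of $h$ and each accepting leaf of the tree, take one variable $w_j$ for each value computed on the path to that leaf. The fiber is then a point or is empty.

For a fixed field $K$, let $\mathcal I(x)$ be the ideal of polynomials over $K$ that vanish at the real point $x$.

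LEMMA 4.7. *Let $F(\theta,t)$ be constructible and of cost $O(m)$. Let $K$ be a countable field containing the coefficients in its description. For every ideal $\mathfrak p$ there is a list of $2^{O(m)}$ ideals which contains $\mathcal I(\theta,\nabla s)$ whenever $\mathcal I(\theta)=\mathfrak p$, the vector $\xi$ is generic over $K(\theta)$, and $s$ is a jump of $F(\theta,\cdot)$. All such $s$ are algebraic over $K(\theta,\xi)$.*

*Proof.* We first simplify the sets $X$. Restrict $(\theta,t)$ to a rational box containing the support of $F$. Substitute $w_j/(1-w_j^2)$, with $|w_j|<1$, for each auxiliary variable, and clear denominators. The sets now lie in a box, and the degrees are still bounded. Split each set into $2^{O(m)}$ conjunctions of equations and strict inequalities. Remove the inequalities by the identity
$$2\cdot\mathbf 1_{P>0}=\#\{x\in\mathbb R:x^2=P\}-\mathbf 1_{P=0},$$
and sum the squares of the equations.

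By Fubini's theorem, $\int_{\varphi_\xi\le s}F(\theta,\cdot)\,d\chi$ is now a linear combination of $2^{O(m)}$ numbers $\chi(Z\cap\{\varphi_\xi\le s\})$. Here $Z=\{z:Q(\theta,z)=0\}$, the vector $z=(t,w)$ has $O(m)$ coordinates, $Q\ge0$ has bounded degree, and $Z$ lies in a ball independent of $\theta$. Add one coordinate to $z$ and add $(|z|^2-\rho^2)^2$ to $Q$, where $\rho$ is a large integer. This replaces $Z$ by two disjoint copies of itself. It suffices to treat one such $Z$.

Choose a bounded integer $b$ with $2b>\deg Q$, and an integer $C$ with $\sum z_j^{2b}<C$ for $|z|\le2\rho$. Put
$$\Psi_\varepsilon(z)=\varphi_\xi(t)+Q(\theta,z)/\varepsilon+\varepsilon\Big(\sum_jz_j^{2b}-C\Big).$$
For fixed $s'$ and small $\varepsilon>0$, the sets $\{\Psi_\varepsilon\le s'\}$ lie in the ball $|z|\le2\rho$. They decrease to $Z\cap\{\varphi_\xi\le s'\}$ as $\varepsilon\downarrow0$. By (E1) and (E2), every jump is therefore a limit of critical values of $\Psi_\varepsilon$ as $\varepsilon\to0$.

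The derivative $\partial\Psi_\varepsilon/\partial z_j$ is $2b\varepsilon z_j^{2b-1}$ plus terms of lower total degree in $z$. So the quotient by these derivatives is generated, as a module over $K[\theta,\xi,\varepsilon^{\pm1}]$, by $2^{O(m)}$ monomials. The Cayley–Hamilton theorem gives a monic polynomial in $s$, of degree $2^{O(m)}$, that vanishes at all critical values. Clear the powers of $\varepsilon$ and write it as $\sum_j\varepsilon^j\Phi_j(\theta,\xi,s)$.

Take the least $j$ for which $\Phi_j(\theta,\cdot,\cdot)$ is not the zero polynomial. This $j$ depends only on $\mathfrak p$. Dividing by $\varepsilon^j$ and passing to the limit shows that every jump satisfies $\Phi_j(\theta,\xi,s)=0$.

The field $K(\theta)$ is determined by $\mathfrak p$. Over it, $\Phi_j$ has $2^{O(m)}$ irreducible factors involving $s$. One of them vanishes at $(\xi,s)$, because $\xi$ is generic. That factor determines all algebraic relations among $\theta,\xi,s$. By (4.2), it determines $\mathcal I(\theta,\nabla s)$. □

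### 4.4. Proof of Lemma 4.5.

We find a field $K$, containing the coefficients of the covering sets, and a list of $2^{O(m)}$ ideals with this property:

(∗) Every essential point of the grid is a limit of essential points whose ideals are in the list.

This suffices. For each listed ideal of an essential point, choose a covering set that contains the point. That set contains all points with the same ideal, and the union of the chosen sets is closed.

*Parameterizing the flats.* Take a cube in $\mathbb R^d$ whose interior contains all the lists $W_i$. Triangulate its intersection with each $V_i$. Each closed simplex is the homeomorphic image of a standard simplex in $[0,1]^d$. Extend this map to $\mathbb R^d$ by the nearest-point retraction. Choosing one simplex for each $i$ gives $2^{O(n)}$ continuous product maps $\tau:\mathbb R^{dn}\to V$ whose factors have bounded complexity. Each function $f=h_n\circ\tau$ has cost $O(m)$. Let $K$ be generated by the coefficients of all these data and of the covering sets.

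The map $\tau$ takes essential points of $f$ to essential points. Conversely, let $y$ be an essential grid point. By additivity, there are $v\to y$ with $h_n\langle y,v\rangle\ne0$. Along a subsequence each $v_i$ stays in one closed simplex, which then contains $y_i$. So $y$ is the image of an essential point $x\in[0,1]^{dn}$ of some $f$.

Each coordinate of $\tau(x)$ is a root of a nonzero polynomial over $K(x)$ taken from a fixed collection of bounded size and degree. So $\mathcal I(x)$ leaves only $2^{O(n)}$ possibilities for $\mathcal I(\tau(x))$. It therefore remains to find, for one $f$, a list of $2^{O(m)}$ ideals such that every open box $O\subseteq(-2,2)^{dn}$ containing an essential point of $f$ contains one with a listed ideal.

*Choosing a pair.* Let $E(u,v)=f\langle u,v\rangle$ for $u,v\in(-2,2)^{dn}$, and let $E=0$ elsewhere. This function has cost $O(m)$, and its support meets $O\times O$. Inside some ball in $O\times O$ it is a nonzero constant times the indicator of a nonempty closed submanifold $\Sigma$ of the ball.

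Take $\kappa=1$ and a generic $\xi$ with $-\xi/2$ very close to a point of $\Sigma$. Then $\varphi_\xi$ has a unique minimizer $\theta$ on the closure of the support of $E$, and $\theta\in\Sigma$. The minimum value $s$ is a jump, so $\theta=\nabla s$ by Lemma 4.6. By Lemma 4.7 without parameters, $\mathcal I(\theta)$ lies in a list of size $2^{O(m)}$ that is independent of $O$. Write $\theta=(u,v)$. We have $u,v\in O$ and $f\langle u,v\rangle\ne0$.

*Choosing a point between $u$ and $v$.* For $t\in\mathbb R^n$ put $x(t)=(u_i+t_i(v_i-u_i))_i$ and $G(t)=f(x(t))$. Since
$$f\langle u,v\rangle=\int G(t)\prod_i\big(\mathbf 1_{[0,1)}(t_i)-\mathbf 1_{(0,1]}(t_i)\big)\,d\chi,$$
some product $J$ of intervals $[0,1)$ and $(0,1]$ has $\int_JG\,d\chi\ne0$.

Now take $\kappa=0$. Choose $\xi$ with $\xi_i>0$ where the factor of $J$ is $(0,1]$ and $\xi_i<0$ where it is $[0,1)$. We choose it generic over a countable field containing $K(\theta)$ and the fields of Lemma 4.6 for all functions considered below. The function $G\mathbf 1_J$ has nonzero integral, so it has a jump $s$. Let $p=\nabla s\in[0,1]^n$.

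For $o\in\mathbb Q^n$ consider the function $G^o(t)=G\langle t,o\rangle\mathbf 1_J(t)$. Each term of $G\langle t,o\rangle$ other than $G(t)$ is independent of some $t_i$. Every line in direction $i$ meets $J\cap\{\varphi_\xi\le s'\}$ in a half-open interval or not at all. By Fubini's theorem, such a term has integral zero over this set.

Thus $G^o$ has the same jumps as $G\mathbf 1_J$. By Lemma 4.6, $p$ lies in the closure of the support of $G^o$. Letting $o\to p$ shows that $p$ is essential for $G$. Hence $x(p)\in O$ is essential for $f$.

As a function of $(\theta,t)$, with $\theta$ restricted to $(-2,2)^{2dn}$, the product $G\mathbf 1_J$ has cost $O(m)$. There are $2^{O(m)}$ choices of $J$ and $\mathcal I(\theta)$. For each, Lemma 4.7 leaves $2^{O(m)}$ choices of $\mathcal I(\theta,p)$, and this ideal determines $\mathcal I(x(p))$. This proves (∗). □

## 5. Separation by simple sets.

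Let $L$ be the dimension of the space of polynomials of degree at most $a$ on $\mathbb R^d$.

LEMMA 5.1. *There are $c>0$ and $b_0$ with the following property. Let $h$ be a nonzero $N$-combination, and let $b$ be the least size of a set $A$ with $h(A)\ne0$. If $b\ge b_0$, then $T(b+N)+b+N\ge cb\log b$.*

*Proof.* Put $\beta=1/(2L)$. While at least $b/2$ points of $A$ remain, extract a subset as follows. Start with the set $A'$ of remaining points and the flat $\mathbb R^d$. Suppose a polynomial of degree at most $a$ does not vanish on the whole flat but has more than $b^{-\beta}|A'|$ zeros in $A'$. Then intersect both $A'$ and the flat with its zero set. This can happen at most $L$ times, so the final $A'$ has at least $\sqrt b/2$ points. Remove it.

Apply Theorem 2.1 to each extracted set, with $e=a$. Take $s$ to be a constant larger than the number of components of any $\Delta_j$ intersected with a flat. Each class then contains distinct points $u_i,v_i$ joined by a path that lies in its set $\Delta_i$ and in its flat. There are $n=\Theta(b)$ classes in all. We group them according to the extracted sets.

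Let $h'(X)=h(X\cup(A\setminus\{u_1,\dots,u_n\}))$, which is an $(N+b-n)$-combination. Then $h'_n\langle u,v\rangle=h(A)\ne0$, because all the other terms evaluate $h$ on fewer than $b$ points. Observation 4.2 gives an essential point $w$ with $w_i\in\Delta_i$.

A polynomial that vanishes at $w_i$ either has nonconstant sign on $\Delta_i$ or vanishes on the whole class. So the list of each group is $O(b^{-\alpha/2}+b^{-\beta})$-spread. Theorem 4.3 applies. □

Define operators on set functions by $e_yh(X)=h(X+y)$. They commute and are idempotent. For finite sets $U,U'$ put
$$h[U,U']=\prod_{y\in U}e_y\prod_{y\in U'}(1-e_y)\,h.$$
We call $(U,U')$ *active* if $g[U,U']$ is not identically zero.

THEOREM 5.2. *If $T(n)=o(n\log n)$, there is $k_0$ such that for every active pair $(U,U')$ some set of complexity at most $k_0$ contains $U$ and is disjoint from $U'$.*

*Proof.* The two sets of an active pair are disjoint, and subsets of them again form an active pair. Since $1=e_y+(1-e_y)$, any point can be added to one of the two sets so that the pair stays active. By Tychonoff's theorem there is a set $M\subseteq\mathbb R^d$, containing $U$ and disjoint from $U'$, such that every finite subset of $M$ forms an active pair with every finite subset of its complement. We show that $M$ has bounded complexity.

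For a flat $V$, let $L_V$ be the dimension of the space of restrictions to $V$ of polynomials of degree at most $a$. If $L_V\le1$, then $V$ has at most one point. Suppose $L_V\ge2$. Points of $V$ are *in general position* if any $L_V$ or fewer of them impose independent conditions on this space. Let $\partial_V$ be the boundary of $M\cap V$ in $V$.

We claim that, for a large constant $q$, no $\partial_V$ contains $q$ points in general position. Otherwise, choose path-connected neighborhoods $O_1,\dots,O_q$ of such points in $V$, so small that any choice of one point from each is in general position. Pick $u_i\in O_i\cap M$ and $v_i\in O_i\setminus M$. Then
$$h=g[\{u_1,\dots,u_q\},\{v_1,\dots,v_q\}]$$
is a nonzero $2q$-combination. Let $A$ be a smallest set with $h(A)\ne0$, and let $b=|A|$. If $b\ge q$, Lemma 5.1 gives $T(3b)+3b\ge cb\log b$, which is false for large $q$. So $b<q$.

The $2q$-combination $h'(X)=g(X\cup A\cup\{u_1,\dots,u_q\})$ satisfies $h'_q\langle u,v\rangle=h(A)\ne0$. By Observation 4.2, it has an essential point in $\prod O_i$. The coordinates of that point are in general position, so they are $(L/q)$-spread. Theorem 4.3 gives $T(3q)+3q=\Omega(q\log q)$, which is again false for large $q$. This proves the claim.

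Take a maximal subset of $\partial_V$ in general position. Every point of $\partial_V$ lies in the smallest flat through some $L_V-1$ or fewer of its points. So $\partial_V$ is covered by at most $2^q$ proper subflats $V'$, each with $L_{V'}<L_V$. The part of $M$ in $V\setminus\bigcup V'$ is a union of components of that set. By induction on $L_V$, the set $M\cap V$ has bounded complexity. Take $V=\mathbb R^d$. □

## 6. From separation to certificates.

We assume the conclusion of Theorem 5.2 and show that $g$ has bounded certificates. We define derivatives of $g$, show that those of high order vanish, and then construct certificates by descending induction on the order.

### 6.1. Derivatives.

All paths in this section are continuous and semialgebraic. A *germ* consists of a path $\gamma$, a parameter $x$, and a side from which $x'$ approaches $x$. Its *point* is $w=\gamma(x)$. Suppose $h$ takes finitely many values and all $h_n$ are semialgebraic. Its derivative at the germ is
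$$\partial h(X)=h(X+w)-\lim_{x'\to x}h(X+\gamma(x')).$$
The limit is attained for $x'$ near $x$, and $\partial h$ has the same two properties as $h$. The operator $\partial$ commutes with all $e_y$.

The *span* of a finite set is the common zero set of the polynomials of degree at most $k_0$ that vanish on it. For a finite set $W$, a *$W$-cell* is a component of an atom of the family of spans of subsets of $W$.

DEFINITION 6.1. *A* derivative of order $l$ *is a function $\partial_l\cdots\partial_1g$, taken at germs with points $w_1,\dots,w_l$, such that the $j$th path lies in a single $\{w_1,\dots,w_{j-1}\}$-cell for every $j$.*

Such a function takes integer values in $[-2^l,2^l]$. Let $L_0$ be the dimension of the space of polynomials of degree at most $k_0$.

LEMMA 6.2. *Every derivative of order $l>k_0L_0^2$ is zero.*

*Proof.* Otherwise $\prod_j(e_{w_j}-e_{v_j})g\ne0$ for suitable points $v_j$ on the paths, arbitrarily close to $w_j$. Expand the product using
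$$e_w-e_v=e_w(1-e_v)-e_v(1-e_w).$$
We obtain an active pair that splits every $\{w_j,v_j\}$. By Theorem 5.2, one polynomial $P$ of degree at most $k_0$ has different signs at $w_j$ and $v_j$ for all $j$ in a set $J$ with $|J|>L_0^2$. Take a sequence of such choices with $v_j\to w_j$ and with $J$ fixed.

Write $\hat y$ for evaluation at $y$, and regard polynomials as linear forms in $\hat y$. Let $E$ be the linear hull of the $\hat y$ with $y$ on the paths $\gamma_j$, $j\in J$. The restrictions of the polynomials $P$ to $E$ are nonzero. After normalization, a subsequence converges to a nonzero form $\phi$ on $E$ with $\phi(\hat w_j)=0$ for all $j\in J$.

For all but at most $L_0$ indices $j\in J$, the vector $\hat w_j$ is a linear combination of the earlier $\hat w_i$ with $i\in J$. For such $j$, Definition 6.1 puts all of $\gamma_j$ in the span of these $w_i$, so $\phi$ vanishes along $\gamma_j$. Deleting the exceptional indices from $J$ therefore lowers $\dim E$. We can repeat the argument as long as $J$ is nonempty. Hence $|J|\le L_0^2$, a contradiction. □

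### 6.2. The induction step.

Suppose that all derivatives of order $l+1$ have certificates of size $k'$. Fix a derivative $h$ of order $l$, with points $W$. We show that $h$ has certificates of size bounded in terms of $d,k_0,l,k'$. By Lemma 6.2 and descending induction, this proves $1\Rightarrow2$ in Theorem 1.3.

Below, a *cell* is a $W$-cell. There are boundedly many cells, each of bounded complexity.

A *wall* is a pair $(X,\gamma)$, where $X$ is a finite set, $\gamma$ is a path in a cell, and $h(X+y)$ takes different values at the two ends $y$ of $\gamma$. Some germ of $\gamma$ then has $\partial h(X)\ne0$. Fix such a germ, and fix a certificate $(P,R)$ of size $k'$ for $X$ with respect to $\partial h$. Two walls are *compatible* if the region $R$ of each contains the set $P$ and the path of the other.

LEMMA 6.3. *At most $2^{l+1}$ walls are pairwise compatible.*

*Proof.* Consider $t$ such walls, with germ points $y_1,\dots,y_t$, and put $X_0=\bigcup P_i$. The function $\partial_ih$ has a constant nonzero value $b_i$ on $[P_i,R_i]$.

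Choose points $v_1,v_2,\dots$ on the germs, in this order. At step $i$, consider the finitely many sets $X$ that consist of $X_0$, one of $y_j,v_j$ for each $j<i$, and $y_j$ for each $j>i$. They all lie in $[P_i,R_i]$. So we can take $v_i$ so close to $y_i$ along the germ that $h(X+y_i)-h(X+v_i)=b_i$ for all of them.

Now start from $X_0\cup\{y_1,\dots,y_t\}$, and replace $y_i$ by $v_i$ for $i\in J$, in increasing order and keeping $X_0$. This changes $h$ by $-\sum_{i\in J}b_i$. As $J$ varies, these sums take at least $t+1$ values. But $h$ takes at most $2^{l+1}+1$ values. □

By Turán's theorem, Lemma 6.3 has the following consequence.

(†) For large $t$, there is no family of $\Theta(t)$ walls with only $O(t^{2-\alpha})$ incompatible pairs.

Here $\alpha$ comes from Theorem 2.1, which we use with $e=k'$ from now on.

LEMMA 6.4. *There is a bounded $k\ge1$ such that every finite $A$ has a subset $B_A$ with $|B_A|\le k$ for which $h$ is constant on $[B_A,A]$.*

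*Proof.* Let $\mathcal Z$ consist of the minimal sets $Z\subseteq A$ with $h(A\setminus Z)\ne h(A)$. Any subset of $A$ that meets all members of $\mathcal Z$ can serve as $B_A$. By minimality,
$$h[A\setminus Z,Z](\emptyset)=h(A\setminus Z)-h(A)\ne0.$$
The function $h[A\setminus Z,Z]$ is obtained from $g[A\setminus Z,Z]$ by taking derivatives, so $(A\setminus Z,Z)$ is active. By Theorem 5.2, every $Z\in\mathcal Z$ is cut out of $A$ by a set of complexity at most $k_0$. Thus Theorem 2.2 applies with a bounded $q$. It suffices to show that, for a large constant $p$, there are no $p$ members $Z_1,\dots,Z_p$ with every point in fewer than $q$ of them.

Suppose there are, and choose $z_i\in Z_i$. Keep $t=\Omega(p)$ indices such that the $z_i$ lie in one cell and $z_i\notin Z_j$ for $i\ne j$. Apply Theorem 2.1 to these points with a large constant class size. Each class contains distinct points $z_i,z_{i'}$ joined by a path $\gamma_i$ within the cell and within the set $\Delta$ of the class.

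The pair $(A\setminus Z_i,\gamma_i)$ is a wall. Indeed, adding $z_i$ restores the value $h(A)$, while $z_{i'}$ is already present. This gives $\Theta(t)$ walls.

The region $R_i$ contains $A\setminus Z_i$, and hence every $z_j$ with $j\ne i$. So it contains all but $O(t^{1-\alpha})$ of the paths. Also, $P_j\subseteq A$ meets at most $k'q$ of the sets $Z_i$, and it lies in $R_i$ for all other $i$. This contradicts (†) when $p$ is large. □

Fix a finite set $A$. Call a pair $(B,R)$ *good* if it is valid for $h$, $B\subseteq A$, and $h(B)=h(A)$.

LEMMA 6.5. *There is a bounded $k_1$ such that, for all $C,A'\subseteq A$ with $|C|\le k$, some good pair of size $k_1$ satisfies $C\subseteq R$ and $|A'\setminus R|\le|A'|/(2k)$.*

*Proof.* Let $t$ be a large constant. If $|A'|<2t$, take $B=R=B_A\cup C\cup A'$. Otherwise apply Theorem 2.1 with $s=\lfloor|A'|/t\rfloor$. We obtain at most $2t$ classes, each with fewer than $2|A'|/t$ points.

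Intersect $\Delta_j$ with each cell and split the intersections into components. Keep those components that contain a point of the $j$th class, and let $\Gamma_j$ be their union. Let $B$ consist of $B_A$, $C$, and one such point from each kept component. Then $|B|=O(t)$ and $h(B)=h(A)$.

Start with the set $J$ of all class indices, and put $R=B\cup\bigcup_{j\in J}\Gamma_j$. If $(B,R)$ is not valid, some $X\in[B,R]$ has $h(X)\ne h(B)$. By Lemma 6.4, $h(B\cup B_X)\ne h(B)$. Add the points of $B_X\setminus B$ to $B$ one at a time. At some step a point $y$ is added to a set $X'\supseteq B$ and the value changes. Join $y$ to a point of $B$ by a path $\gamma$ in a kept component of some $\Gamma_j$ with $j\in J$. Then $(X',\gamma)$ is a wall.

The set and the path of this wall lie in the union of $B$ and at most $k$ of the $\Gamma_j$ with $j\in J$. Delete these indices from $J$, update $R$, and repeat.

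Different walls use disjoint sets of indices. The certificate region of each wall contains $B$, which meets every $\Delta_j$. So it contains all but $O(t^{1-\alpha})$ of the sets $\Delta_j\supseteq\Gamma_j$. By (†), for large $t$ the process produces fewer than $t/(4k^2)$ walls.

When the process stops, $(B,R)$ is good and has bounded size. Fewer than $t/(4k)$ classes have been deleted, and they contain at most $|A'|/(2k)$ points. □

*Completion of the induction step.* For $x\subseteq A$ with $|x|\le k$, let $S_x$ be the set of good pairs $(B,R)$ of size $k_1$ with $x\subseteq R$. These sets are nonempty by Lemma 6.5. Any $m$ of them have $m^{O(1)}$ atoms, since membership is determined by the trace of $R$ on at most $km$ points. Let $q$ be given by Theorem 2.2.

By the Erdős–Rado sunflower lemma, there is a bounded $p$ such that any $p$ distinct sets $x$ include $2q$ that form a sunflower. Apply Lemma 6.5 with $C$ equal to its core and $A'$ equal to the union of its petals. The resulting region misses at most $q$ points of $A'$, so it contains at least $q$ of the sets. Theorem 2.2 now gives boundedly many good pairs $(B_j,R_j)$ such that any $k$ or fewer points of $A$ lie in a common $R_j$.

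Let $B=\bigcup B_j$, and let $R$ be the union of those atoms of the $R_j$ that meet $A$. This pair has bounded size, and $B\subseteq A\subseteq R$. Let $X\in[B,R]$. Each point of $B_X$ shares an atom with a point of $A$, so $B_X\subseteq R_j$ for some $j$. Therefore
$$h(X)=h(B_X\cup B_j)=h(B_j)=h(A).$$
So $(B,R)$ is a certificate for $A$. This completes the induction and the proof of Theorem 1.3. □

## 7. Relations to Helly systems and to the DLP-type model.

### 7.1. Optimization problems.

A set function $\omega$ is a *geometric objective* if the truth of $\omega(A)=\lambda$ is determined as in Definition 1.1, with $\lambda$ as an additional variable of the polynomials.

COROLLARY 7.1. *Every geometric objective $\omega$ satisfies exactly one of the following:*

1. *It has bounded certificates, and a subset $B\subseteq A$ of bounded size with $\omega(B)=\omega(A)$ can be found in deterministic linear time.*
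2. *Deterministic algebraic computation trees that test $\omega(A)=\lambda$ need depth $\Omega(n\log n)$ for infinitely many $n$.*

*Proof.* In the first case the test takes linear time, so the cases exclude each other. Suppose the second fails. Add a coordinate that marks special points. Consider the problem that accepts a set when it has exactly one special point and the first coordinate of that point equals $\omega$ of the other points. This problem is geometric and has trees of depth $o(n\log n)$. By Theorem 1.3 it has bounded certificates. Removing the special points from the certificates of accepted sets gives bounded certificates for $\omega$. Apply Theorem 3.1. □

### 7.2. Hereditary problems.

A problem is *hereditary* if subsets of accepted sets are accepted.

COROLLARY 7.2. *A hereditary geometric problem has trees of depth $o(n\log n)$, or equivalently a deterministic linear time algorithm, if and only if there is a semialgebraic family $(F_y)_{y\in\mathbb R^d}$ of subsets of a semialgebraic ground set, with finite Helly number, such that $A$ is accepted exactly when $\bigcap_{y\in A}F_y\ne\emptyset$.*

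*Proof.* Suppose such a family exists. An accepted set with common point $x$ has the certificate $(\emptyset,\{y:x\in F_y\})$. A rejected set has the certificate $(B,\mathbb R^d)$, where $B$ is a rejected subset of bounded size.

Conversely, suppose there are certificates of size $k$. Then every rejected set has a rejected subset of at most $k$ points. Let the ground set consist of the descriptions of those regions $R$ of complexity at most $k$ all of whose subsets of at most $k$ points are accepted. This set is semialgebraic. Let $F_y$ consist of the descriptions with $y\in R$.

If the $F_y$, $y\in A$, have a common element, then $A$ is accepted. If $A$ is accepted, heredity shows that the region of its certificate is such an element. The Helly number is at most $k$. □

As an illustration, piercing axis-parallel boxes in $\mathbb R^e$ by $p$ points has finite Helly number exactly when $e=1$, or $p\le2$, or $(e,p)=(2,3)$ [10]. In these cases it takes deterministic linear time. In all other cases there are arbitrarily large minimal rejected sets, so the lower bound of application 1 holds. This explains the threshold found in [25].

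### 7.3. Discrete LP-type problems.

Here the input consists of a set $D$ of demand elements and a set $S$ of supply elements, distinguished by one coordinate. We put $\omega(D,S)=0$ if either set is empty.

COROLLARY 7.3. *Let $\omega(D,S)$ be a real-valued geometric objective that obeys the monotonicity and locality conditions of* [15, Definition 4.3] *on pairs of nonempty sets. The first case of Corollary* 7.1 *holds if and only if every such pair has nonempty subsets $B_D\subseteq D$ and $B_S\subseteq S$ of bounded size with*
$$\omega(B_D,S)=\omega(D,B_S)=\omega(D,S).$$

*Proof.* A certificate provides such subsets, after adding one element to each if necessary.

Conversely, given such subsets, monotonicity shows that $v=\omega(B_D,B_S)$ equals $\omega(D,S)$. Put
$$R_D=\{y:\omega(B_D+y,B_S)=v\},\qquad R_S=\{y:\omega(B_D,B_S+y)=v\}.$$
These sets have bounded complexity. By monotonicity they contain $D$ and $S$, respectively. For $D'\in[B_D,R_D]$ and $S'\in[B_S,R_S]$, locality and monotonicity give
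$$v=\omega(B_D,S')\le\omega(D',S')\le\omega(D',B_S)=v.$$
So $(B_D\cup B_S,R_D\cup R_S)$ is a certificate. An input with elements of only one type is certified by the region of all elements of that type. □

For these objectives, then, neither randomization nor the violation condition is needed.

### 7.4. The hypotheses of the gap theorem.

It is necessary that the answer depend only on the set of input points. Deciding whether the $\lceil n/\sqrt{\log n}\rceil$ smallest entries of a list of reals are distinct has complexity $\Theta(n\sqrt{\log n})$, by selection, sorting, and [4].

The words "for infinitely many $n$" are also necessary. Let $\mathcal N$ be an infinite set of positive integers, and accept $A\subset\mathbb R$ when $A=\{1,\dots,N\}$ for some $N\in\mathcal N$. This problem is geometric and does not have bounded certificates. Binary search gives trees of depth $O(n\log N)$, where $N$ is the largest member of $\mathcal N$ not exceeding $n$. If $\mathcal N$ is sparse enough, then $\liminf T(n)/(n\log n)=0$.

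Finally, our lower bound concerns deterministic trees that are correct on all inputs. We make no claim about randomized trees or about inputs restricted by a promise.
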